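# Limit Shapes of Set-based Value Operators for Non-stationary Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the parameters of a finite Markov decision process (MDP) vary arbitrarily over time in a compact set, its optimal value vectors fill the fixed point set of a set-based Bellman operator. We study this set, scaled by $1-\gamma$, as the discount factor $\gamma$ tends to one. We prove that it converges in Hausdorff distance in each of three cases: the policy is fixed, the transition supports are fixed, or the transitions are deterministic. The limit also governs undiscounted set-based value iteration, and no rectangularity, convexity or ergodicity is assumed. For general MDPs the lower frontier of the set always converges, while the upper frontier can be prescribed almost at will. With only two parameter values, it can asymptotically follow any bounded Lipschitz curve of compact convex sets, indexed by $\ln\frac1{1-\gamma}$, that is computable in linear space. Boundedness and the Lipschitz property are necessary. Consequently, the existence of a long-run worst-case value is undecidable.

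## 1 Introduction

Long-run planning in a Markov decision process rests on a theorem of Blackwell [3]. If $V_\gamma$ is the optimal discounted value vector of a finite MDP, then $(1-\gamma)V_\gamma$ converges as $\gamma\to1$. The limit is the optimal cost per step, and no assumption on the chain structure is needed.

Li, Adjé, Garoche and Açıkmeşe [1] consider MDPs whose costs and transitions change arbitrarily within a compact set. Value iteration then need not converge to a vector. They show that it approaches a compact *fixed point set*, and they bound this set for each fixed discount factor.

**Example 1 (Long missions in changing wind).** A balloon flies in a wind field that switches among several global patterns. One pattern acts on all locations at once, so the uncertainty is coupled across states. Each sequence of patterns has an optimal value vector, and these vectors form the fixed point set. For a long mission, the planner wants the range of costs per step. If that range keeps changing with $\gamma$, no large discount factor is representative of the long run.

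Does Blackwell's theorem hold for the fixed point set? We show that it can fail only when control, randomness and changing supports are all present, and that in this case almost any behavior is possible.

**Contributions.** We call the Hausdorff limit of the scaled fixed point sets the *limit shape*. For arbitrary compact parameter sets, we prove that it exists for policy evaluation (Theorem 1), for the Bellman operator with fixed supports (Theorem 2), and for the Bellman operator with deterministic transitions (Theorem 3). The second case includes every MDP in which only the costs change, the model of [2]. The best-case frontier converges without any assumption (Corollary 1).

We then give a seven-state MDP, with two parameter values and costs in $\{0,1\}$, whose scaled worst-case value oscillates between $\epsilon$ and $1-\epsilon$ (Example 2). Finally, we prove that two parameter values can make the worst-case frontier follow any bounded, Lipschitz, linear-space computable curve of compact convex sets (Theorem 4).

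**Related research.** Long-run results for robust MDPs mostly assume rectangular uncertainty [5,6]. Wang and Si [7] allow coupled uncertainty, with weak communication and a kernel that is constant in time. Here the parameters are both coupled and time-varying.

For a fixed policy, maximizing the cost over parameter sequences is a blind MDP. Its scalar value converges by results of Rosenberg, Solan and Vieille [8] and Renault [9]. Such values only see the convex hull of the fixed point set, and they do not cover the Bellman operator. Bousch and Mairesse [10] study extremal growth rates for families of monotone, additively homogeneous maps under structural assumptions. Colcombet and Daviaud [11] approximate length-normalized products of min-plus matrices using Simon's theorem [12], and our deterministic case follows their approach.

Non-convergent values are known in zero-sum games. Vigeral [13] builds oscillations into transition functions on compact action sets. Ziliotto [14] obtains them from geometrically spaced risks in a finite game with a hidden state; see also [15]. Example 2 uses the same spacing. The information pattern here, in which one side commits to a sequence and the other responds, is that of half-blind games [16]. Theorem 4 borrows the coin-tossing comparison of counters from Freivalds [17] and Condon and Lipton [18], and the binary-expansion automaton from Rabin [19]. We use these devices to tie a computation to the discount factor.

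**Notation.** We write $[S]=\{1,\dots,S\}$, $\Delta_S$ for the probability simplex, $\mathbf 1$ for the vector of ones, and $\|\cdot\|$ for the infinity norm. The unit cube is $[-1,1]^S$. The distance from a point to a set is $d(V,\mathcal W)$. The excess of one set over another is $e(\mathcal V,\mathcal W)=\sup_{V\in\mathcal V}d(V,\mathcal W)$. The Hausdorff distance $d_{\mathcal K}$ is the larger of the two excesses.

## 2 Non-stationary MDP

**MDP parameters.** The states are $[S]$ and the actions are $[A]$. A *mode* $m=(C,P)$ assigns a cost $C_{sa}$ and a transition vector $p_{sa}\in\Delta_S$ to each state-action pair. The set of modes $\mathcal M$ is nonempty and compact. Outside Section 5, we scale the costs so that $|C_{sa}|\le1$.

**Fixed point set.** The Bellman operator and its set-based version are
$$f^\gamma_s(V,m)=\min_a\{C_{sa}+\gamma p_{sa}^\top V\},\qquad F_\gamma(\mathcal V)=\{f^\gamma(V,m): V\in\mathcal V,\ m\in\mathcal M\}.$$
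For $\gamma<1$, the operator $F_\gamma$ has a unique nonempty compact fixed point $\mathcal V_\gamma$ [1,4].

The set $\mathcal V_\gamma$ consists of the optimal discounted value vectors of all sequences $(m_0,m_1,\dots)\in\mathcal M^{\mathbb N}$, because those vectors form a compact invariant set. The decision maker therefore optimizes with knowledge of the sequence. Evaluating a stationary policy is the case $A=1$, obtained by averaging each mode over the policy.

**Words.** A *word* is a finite sequence of modes $w=m_0\cdots m_{n-1}$, of length $|w|=n$. Let
$$f_w=f^1(\cdot,m_0)\circ\dots\circ f^1(\cdot,m_{n-1}),$$
and let $\hat f_w$ be the same composition with all costs set to zero. Both maps are nonexpansive. The map $\hat f_w$ is positively homogeneous and preserves the unit cube. Appending or deleting $k$ final letters changes $f_w(0)$ by at most $k$.

### 2.1 Limit shapes

Define the following compact subsets of the unit cube:
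$$\mathcal Y_\gamma=(1-\gamma)\mathcal V_\gamma,\qquad \mathcal X_n=\tfrac1nF_1^n(\{0\})=\{f_w(0)/n:|w|=n\}.$$
Write $t_\gamma=\ln\frac1{1-\gamma}$.

**Definition 1 (Limit shape).** The MDP has *limit shape* $\mathcal L$ if $\mathcal Y_\gamma\to\mathcal L$ as $\gamma\to1$ and $\mathcal X_n\to\mathcal L$ as $n\to\infty$, both in $d_{\mathcal K}$.

**Lemma 1 (Discounting and averaging).** If one of the families $\mathcal X_n$, $\mathcal Y_\gamma$ converges, then the other converges to the same set. Moreover, $d_{\mathcal K}(\mathcal Y_\gamma,\mathcal Y_{\gamma'})\le2|t_\gamma-t_{\gamma'}|$ always holds.

The proof, in Appendix A, adapts Ziliotto's Tauberian argument [20] to sets.

**Lemma 2 (One-sided comparison).** The limit shape exists if
$$\lim_{n\to\infty}\limsup_{T\to\infty}e(\mathcal X_T,\mathcal X_n)=0\quad\text{or}\quad\lim_{n\to\infty}\limsup_{T\to\infty}e(\mathcal X_n,\mathcal X_T)=0.$$

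**Proof.** The nonempty compact subsets of the cube form a compact metric space. Either condition makes any two subsequential limits of $\mathcal X_n$ contain each other. Hence $\mathcal X_n$ converges, and Lemma 1 applies. ∎

## 3 Limit shape of the policy evaluation operator

To shorten a word, we keep a few representative pieces and replace the gaps between them by short words.

**Lemma 3 (Thinning).**

1. Among any $M\ge J$ vectors in the unit cube, there are $J$ whose mean is within $\sqrt{S/J}$ of the mean of all $M$.
2. For every $\eta>0$ and integer $D\ge1$, there is an $L$ with the following property. For every word $x$ of length divisible by $D$, there is a word $x'$ of length divisible by $D$ such that $|x'|\le L$ and $\|\hat f_x(V)-\hat f_{x'}(V)\|\le\eta\|V\|$ for all $V$.

**Proof.** For the first statement, sample $J$ vectors without replacement. Each coordinate of the sample mean has variance at most $1/J$.

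For the second, the maps $\hat f_x$ are nonexpansive self-maps of the cube, so they form a totally bounded family by the Arzelà–Ascoli theorem. Choose a finite $\eta$-net among those with $D$ dividing $|x|$, and use homogeneity. ∎

**Theorem 1.** For every compact $\mathcal M$ and every stationary policy, the set-based policy evaluation operator has a limit shape.

**Proof.** Take $A=1$. Then $\hat f_w$ is linear and $f_{uv}(0)=f_u(0)+\hat f_u(f_v(0))$.

Fix $J$ and $\eta$, and let $b=\lfloor n/J\rfloor$. Cut a word $w$ of length $T\ge n$ into $M=\lfloor T/b\rfloor$ pieces $v_1,\dots,v_M$ of length $b$, followed by a remainder. The vectors
$$z_i=\hat f_{v_1\cdots v_{i-1}}\big(f_{v_i}(0)/b\big)$$
lie in the cube, and their mean is $f_w(0)/T+O(b/T)$.

Select $J$ of them by Lemma 3(1). Keep the corresponding pieces in order, and replace each gap using Lemma 3(2) with $D=1$. The resulting word $w'$ has length $n+O(1)$, where the constant depends on $J$ and $\eta$ but not on $w$.

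The linear map preceding each kept piece changes by at most $J\eta$ in operator norm. The new gaps contribute cost $O(1)$. Truncating or extending $w'$ to length $n$ therefore gives
$$e(\mathcal X_T,\mathcal X_n)\le\sqrt{S/J}+J\eta+O(1/n)+O(n/T).$$
Let $T\to\infty$, $n\to\infty$, $\eta\to0$ and $J\to\infty$, in this order, and apply Lemma 2. ∎

**Corollary 1 (Lower frontier).** For the Bellman operator and every compact $\mathcal M$, the sets $\mathcal Y_\gamma+\mathbb R_+^S$ converge in $d_{\mathcal K}$.

**Proof.** Form a one-action MDP whose modes are indexed by pairs $(m,\pi)$, with $m\in\mathcal M$ and $\pi:[S]\to[A]$. Let $\mathcal Y'_\gamma$ be its scaled fixed point set. For each mode sequence, some deterministic Markov policy is optimal from all states. Thus $\mathcal Y_\gamma\subseteq\mathcal Y'_\gamma\subseteq\mathcal Y_\gamma+\mathbb R_+^S$. Apply Theorem 1 to $\mathcal Y_\gamma'$. ∎

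## 4 Limit shapes of the Bellman operator

Thinning alone is not enough for the Bellman operator. A policy may be expensive during a long gap and become cheap once the gap is shortened. We overcome this difficulty in two settings.

### 4.1 Fixed supports

**Theorem 2.** Suppose that, for every $(s,a)$, the support of $p_{sa}$ is the same in all modes. Then the set-based Bellman operator has a limit shape.

We assume this hypothesis throughout the subsection. By compactness, all nonzero transition probabilities are at least some $\kappa>0$.

An *end component* [21] is a nonempty set of states, with a nonempty set of actions at each state, such that these actions never leave the set and their transition graph is strongly connected. Maximal end components are disjoint. Call a state-action pair *internal* if it belongs to an end component, and an *exit* otherwise.

**Lemma 4 (Few exits).** Under every word and every policy, the expected number of exits used is at most $B=(2/\kappa)^S$.

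**Proof.** Partition the states into *classes*: the maximal end components, and singletons for the remaining states.

Every nonempty union $X$ of classes contains a class with no exit supported in $X$. Otherwise, choose such an exit in each class and add all internal pairs in $X$. A bottom strongly connected component of the resulting graph is an end component. It contains a whole class and hence a chosen exit, which is a contradiction.

Starting from $X=[S]$, remove such classes one at a time and give them ranks $1,2,\dots$. Every exit then moves to a lower rank with probability at least $\kappa$.

Set $h_s=-(2/\kappa)^{S-i}$ on the class of rank $i$. Internal pairs preserve $h$. Exits satisfy $p_{sa}^\top h\le2h_s\le h_s-1$. Since $-B\le h\le-1$, summing expected increments proves the claim. ∎

Split each maximal end component into the cyclic classes of its graph, and call these *cells*. There is a permutation $\sigma$ of the cells such that internal actions lead from $Q$ into $\sigma Q$. Choose $D$ so that $\sigma^D$ is the identity and any two states of a cell are joined by an internal path of length $D$. With $\rho=\kappa^D$, we obtain:

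> **(R)** Under any word of length $D$, internal actions can lead from any state of a cell to any prescribed state of that cell with probability at least $\rho$. They end in that cell with probability one.

Fix a word $u$ of length $n$, with parameters $(C^t,P^t)$ at time $t$. For a state $s$ in a cell, let $U_t(s)$ be the least expected cost over times $t,\dots,n-1$ using only internal actions. Set $U_t(s)=0$ at all other states, and write $U^u=U_0$.

Let $\operatorname{sp}_Q$ denote the maximum minus the minimum over $Q$. Property (R) gives
$$\operatorname{sp}_QU_t\le(1-\rho)\operatorname{sp}_QU_{t+D}+2D.$$
The span is at most $2D$ during the last $D$ steps, so $\operatorname{sp}_QU_t\le B_1:=2D/\rho$ for all $t$. It follows that
$$\|U^{uv}-U^u-U^v\|\le B_1\qquad\text{whenever $D$ divides $|u|$.}\tag{1}$$

Define the *reduced costs*
$$\tilde C^t_{sa}=C^t_{sa}+(p^t_{sa})^\top U_{t+1}-U_t(s).$$
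On exits, $|\tilde C^t_{sa}|\le2n$. On internal pairs, $0\le\tilde C^t_{sa}\le\beta:=2+B_1$, and each state of a cell has an internal action of reduced cost zero.

Let $\tilde f_u$ be the dynamic programming operator along $u$ that charges reduced costs on internal pairs and nothing on exits. The next lemma shows that these charges are negligible against a large terminal cost, however long $u$ is.

**Lemma 5 (Steering is cheap).** Uniformly over all words $u$ and all $\|Z\|\le R$,
$$\|\tilde f_u(Z)-\hat f_u(Z)\|=O(R/\ln R)\qquad(R\to\infty).$$

**Proof.** The charges are nonnegative, so $\tilde f_u(Z)\ge\hat f_u(Z)$. Let $\psi_t$ be the value at time $t$ in the problem defining $\tilde f_u(Z)$, so that $\psi_n=Z$. Every state has a free action, and hence $\|\psi_t\|\le R$.

Write $M_t(Q)=\max_Q\psi_t$. The free internal actions and (R) give
$$M_t(Q)\le M_{t+1}(\sigma Q),\qquad M_t(Q)\le M_{t+D}(Q)-\rho\operatorname{sp}_Q\psi_{t+D}+D\beta.\tag{2}$$
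Put $\eta_0=2D\beta/\rho$. If $\operatorname{sp}_Q\psi_{t+D}\ge\eta_0$, then this span is at most $\frac2\rho\big(M_{t+D}(Q)-M_t(Q)\big)$. The differences $M_{t+D}(Q)-M_t(Q)$ are nonnegative, and their sum over $t$ is at most $2RD$. Thus $\omega_t=\max_Q\operatorname{sp}_Q\psi_t$ satisfies
$$\sum_{t:\,\omega_t\ge\eta_0}\omega_t\le cR,\qquad c=2D+4SD/\rho.$$
Let $N(\eta)=\#\{t:\omega_t>\eta\}$. Then $\int_{\eta_0}^{\sqrt R}N(\eta)\,d\eta\le cR$. For large $R$, some $\eta\in[\eta_0,\sqrt R]$ therefore satisfies
$$\eta N(\eta)\le \frac{cR}{\ln(\sqrt R/\eta_0)}.\tag{3}$$

Define $\phi_t(s)=\min\{\psi_t(s),M_t(Q)-\eta\}$ for $s$ in a cell $Q$, and $\phi_t(s)=\psi_t(s)$ elsewhere. Then $\psi_t-\eta\mathbf 1\le\phi_t\le\psi_t$. Since $\beta\le\eta$, every action satisfies
$$\phi_t(s)\le (p^t_{sa})^\top\phi_{t+1}+2\eta.$$
The term $2\eta$ can be dropped if the action is internal and $\omega_{t+1}\le\eta$. In that case $\phi_{t+1}$ equals $M_{t+1}(\sigma Q)-\eta$ throughout $\sigma Q$, and this is at least $\phi_t(s)$ by (2).

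Sum these inequalities along a policy attaining $\hat f_u(Z)$. Lemma 4 gives
$$\psi_0\le\hat f_u(Z)+\big(\eta+2\eta B+2\eta N(\eta)\big)\mathbf 1.$$
Now use (3) and $\eta\le\sqrt R$. ∎

**Lemma 6 (Splitting).** Let $\Gamma_u(Z)=U^u+\hat f_u(Z)$. If $w=u_1\cdots u_K$ has length $T$, then
$$\|f_w(0)-\Gamma_{u_1}\circ\dots\circ\Gamma_{u_K}(0)\|\le2B\max_j|u_j|+O(KT/\ln T).$$

**Proof.** By telescoping, the expected cost of a policy during $u_j$ equals the expectation of $U^{u_j}$ at the state where $u_j$ begins, plus the expected reduced costs during $u_j$.

Delete the reduced costs of all exits. By Lemma 4, applied to the whole word, this changes the cost of every policy by at most $2B\max_j|u_j|$. The new optimal value is the composition of the maps $U^{u_j}+\tilde f_{u_j}$, evaluated at zero. All intermediate vectors have norm at most $T$. Lemma 5 and nonexpansiveness allow us to replace each $\tilde f_{u_j}$ by $\hat f_{u_j}$. ∎

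**Proof of Theorem 2.** Fix $K$, $J$ and $\eta$, and put $b=D\lfloor n/(KJD)\rfloor$. Let $w$ have length $T\ge n$. After deleting fewer than $Kb$ final letters, write it as $u_1\cdots u_K$, where each $u_j$ consists of $M\ge J$ pieces of length $b$.

In each $u_j$, select $J$ pieces $v$ by applying Lemma 3(1) to the vectors $U^v/b$. Replace the $J+1$ gaps using Lemma 3(2), and call the result $u_j'$. By (1) and nonexpansiveness,
$$\Big\|\frac{U^{u_j}}{Mb}-\frac{U^{u_j'}}{Jb}\Big\|\le\sqrt{S/J}+O(1/b),\qquad\|\hat f_{u_j}(Z)-\hat f_{u_j'}(Z)\|\le(J+1)\eta\|Z\|.$$
The word $w'=u_1'\cdots u_K'$ has length $n+O(1)$.

Apply Lemma 6 to both words, and divide by $KMb$ and $KJb$ respectively. The scaled compositions follow the recursions
$$z_j=\frac1K\frac{U^{u_j}}{Mb}+\hat f_{u_j}(z_{j+1}),\qquad z_j'=\frac1K\frac{U^{u_j'}}{Jb}+\hat f_{u_j'}(z_{j+1}'),$$
with $z_{K+1}=z'_{K+1}=0$ and $\|z_j\|\le1$. Comparing the recursions and adjusting $w'$ to length $n$ gives
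$$\limsup_{n\to\infty}\limsup_{T\to\infty}e(\mathcal X_T,\mathcal X_n)\le\frac{4B}K+\sqrt{S/J}+K(J+1)\eta.$$
Let $\eta\to0$ and then $J,K\to\infty$. Lemma 2 completes the proof. ∎

### 4.2 Deterministic transitions

**Theorem 3.** Suppose that every $p_{sa}$ is a unit vector, which may depend on the mode. Then the set-based Bellman operator has a limit shape.

Here we lengthen words instead of shortening them. Let $\mathcal R(u)$ be the set of pairs $(s,s')$ joined by a controlled path under $u$. For such a pair, let $G_u(s,s')$ be the least cost of a path. Concatenating words composes the relations $\mathcal R$ and takes the min-plus product of the matrices $G$. Also, $f_u(0)_s=\min_{s'}G_u(s,s')$.

**Definition 2 (Defect).** The *defect* of a word $u$ is
$$\operatorname{def}(u)=\sup_{r\ge1}\ \inf_{u':\,\mathcal R(u')=\mathcal R(u)}\ \frac1r\max\Big\{\max_{\mathcal R(u)}|G_{u'}-rG_u|,\ \big||u'|-r|u|\big|\Big\},$$
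where $r$ ranges over the integers.

Taking $u'=u$ shows that $\operatorname{def}(u)\le|u|$. Concatenating approximations shows that $\operatorname{def}(uv)\le\operatorname{def}(u)+\operatorname{def}(v)$.

**Lemma 7.** Let $u$ be a concatenation of factors of length at most $b$, all having the same relation $\mathcal R=\mathcal R\circ\mathcal R$. Then $\operatorname{def}(u)\le(8+4S)\sqrt{b|u|}$.

**Proof.** The case $|u|\le b$ is immediate. Otherwise, put $W=\sqrt{b|u|}$. Group consecutive factors into words $v_1,\dots,v_K$ of length at most $2W$, with $K\le2|u|/W$. Take $u'=v_1^r\cdots v_K^r$, which has length $r|u|$ and relation $\mathcal R$.

Write $s\sim s'$ if both $(s,s')$ and $(s',s)$ lie in $\mathcal R$. Since $\mathcal R$ is transitive, a path between two states of one $\sim$-class is in that class at every factor boundary. Rerouting the first and last factors shows that the entries of $G_{v_j}$ within one class differ by at most $4b$. Hence, for $(s,s')\in\mathcal R$,
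$$|G_{v_j^r}(s,s')-rG_{v_j}(s,s')|\le\begin{cases}4rb,&s\sim s',\\4rW,&\text{otherwise.}\end{cases}$$
A chain of $\mathcal R$-steps has at most $S$ steps of the second kind, because it never returns to the starting state of such a step. Therefore $|G_{u'}-rG_u|\le r(4bK+4SW)\le r(8+4S)W$. ∎

We use Simon's factorization forest theorem [12]: for a morphism from nonempty words to a finite semigroup, every nonempty word has a factorization tree of height bounded independently of the word. The leaves are letters, and each other node is the concatenation of its children. Such a node either has two children, or all its children have the same idempotent image. Only the images of the letters matter, so the alphabet may be infinite.

**Proof of Theorem 3.** Apply Simon's theorem to the morphism $\mathcal R$. Let $\epsilon_h(n)$ be the supremum of $\operatorname{def}(u)/|u|$ over words of length at least $n$ with a tree of height at most $h$, where $\sup\emptyset=0$. We prove by induction on $h$ that $\epsilon_h(n)\to0$. For $h=0$ this is immediate.

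Let $u$ have length $n$ and a tree of height $h+1$. If the root has two children, then $\operatorname{def}(u)\le2\sqrt n+n\epsilon_h(\sqrt n)$.

Otherwise, let $N(b)$ count the children longer than $b$. Since $\int_0^\infty N(b)\,db=n$, some $b\in[n^{1/3},n^{2/3}]$ has $bN(b)\le3n/\ln n$. The remaining children form at most $N(b)+1$ consecutive runs. Lemma 7 and the Cauchy–Schwarz inequality give
$$\operatorname{def}(u)\le n\epsilon_h(n^{1/3})+(8+4S)\sqrt{b(N(b)+1)n}=o(n).$$
This completes the induction. Since the height is bounded, $\operatorname{def}(u)=o(|u|)$ uniformly over all words.

Finally, let $|u|=n$ and $r=\lfloor T/n\rfloor$. Choose $u'$ within $1$ of the infimum in Definition 2, and adjust its length to $T$. This gives
$$d\big(f_u(0)/n,\mathcal X_T\big)\le\frac{2(\operatorname{def}(u)+1)}n+\frac{2n}T.$$
The second condition of Lemma 2 follows. ∎

## 5 Fixed point sets without a limit shape

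When the decision maker can trade running cost against a rare irreversible event, the value compares the probability of that event with $1-\gamma$. We use this comparison to make the fixed point set depend on the discount factor in a prescribed way.

### 5.1 Renewal MDPs

Let $\mathcal M=\{\mathsf a,\mathsf b\}$. Fix a regular, prefix-free set of nonempty words, called *blocks*. Every mode sequence splits uniquely into blocks, possibly followed by an infinite unfinished block.

**Definition 3 (Renewal MDP).** A *renewal MDP* has a start state of cost zero, finitely many absorbing states, and finitely many finite sets of states called *lanes*. All states of a lane have the same cost, whatever the mode and action.

At the start state the mode is ignored and the action selects a lane. The process enters that lane with a fixed initial distribution and stays there for one block. At the last step of the block it may be absorbed, independently of the last action. If it is not absorbed, that action selects the lane for the next block.

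A *plan* for a block is a lane together with a deterministic Markov policy for the duration of the block. Suppose the block has length $\ell$ and the lane has cost $c$. Suppose the plan leads to absorption with probability $p$, in states of conditional mean cost $\bar c$. The *rate* of the plan is
$$r=\frac{\tau c+p\bar c}{\tau+p},\qquad\tau=\gamma^{-\ell}-1.\tag{4}$$
For an unfinished block, set $r=c$.

**Lemma 8 (Renewal).** Consider the scaled discounted cost from the start state.

1. If a plan is fixed for each block of a sequence, this cost is $\gamma$ times a convex combination of their rates. The weights depend only on $\gamma$, the block lengths and the absorption probabilities.
2. If one block repeats forever, the optimal cost is $\gamma$ times the least rate of its plans.

**Proof.** Let $x'$ be the scaled cost from the next block, given no absorption. The scaled cost from the current block is
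$$(1-\gamma^\ell)c+\gamma^\ell\big(p\bar c+(1-p)x'\big)=\lambda r+(1-\lambda)x',$$
where $\lambda=1-\gamma^\ell(1-p)\in[1-\gamma,1]$. Iterating proves the first statement. For a repeated block, the optimal cost $x$ satisfies $\min\lambda(r-x)=0$ over the finitely many plans. Hence $x=\min r$. ∎

**Example 2 (Seven states).** Fix $\epsilon\in(0,\frac12)$ and let $\theta=\epsilon^4$. The blocks are $\mathsf a^j\mathsf b$ for $j\ge0$. There are two absorbing states, of costs $0$ and $1$.

Lane $i\in\{0,1\}$ has cost $i$ and two states, *exposed* and *sheltered*. Lane $0$ is entered exposed. Lane $1$ is entered exposed with probability $\epsilon^2$. Under $\mathsf a$, an exposed state stays exposed with probability $\theta$, and a sheltered state stays sheltered. Under $\mathsf b$, the exposed state of lane $i$ is absorbed at cost $1-i$, and a sheltered state selects the next lane.

Put $\xi_j=\theta^j/(\gamma^{-j-1}-1)$. By Lemma 8, the start state $s$ satisfies
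$$\max_{Y\in\mathcal Y_\gamma}Y_s=\gamma\,\sup_{j\ge0}\ \min\Big\{\frac{\xi_j}{1+\xi_j},\ \frac1{1+\epsilon^2\xi_j}\Big\}.$$
Each $\xi_j$ increases continuously from $0$ to $\infty$ with $\gamma$, and $\xi_{j+1}\le\theta\xi_j$.

If $\xi_j=1/\epsilon$, the supremum is at least $1/(1+\epsilon)$. If $\xi_j=\epsilon$, every $\xi_i$ is either at most $\epsilon$ or at least $\epsilon^{-3}$, so the supremum is at most $\epsilon/(1+\epsilon)$. Since $\xi_j\le\theta^j/(1-\gamma)$, the discount factors solving these two equations tend to $1$ as $j\to\infty$. Therefore
$$\liminf_{\gamma\to1}\max_{Y\in\mathcal Y_\gamma}Y_s\le\epsilon,\qquad\limsup_{\gamma\to1}\max_{Y\in\mathcal Y_\gamma}Y_s\ge1-\epsilon.$$

**Remark 1.** For finite $\mathcal M$, the bound operators of [1] are the dynamic programming operators of finite stochastic games. Their scaled fixed points converge by [23]. Thus the enclosing box of [1] converges in Example 2, although the fixed point set inside it does not.

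### 5.2 Prescribing the upper frontier

**Definition 4 (Admissible curve).** A family $(\mathcal W(t))_{t\ge0}$ of nonempty compact convex subsets of $\mathbb R^q$ is *admissible* if:

1. it is uniformly bounded and Lipschitz in $d_{\mathcal K}$;
2. a Turing machine, given the binary expansions of dyadic $t$ and $y$ and an integer $k$ in unary, computes $d(y,\mathcal W(t))$ to within $2^{-k}$ in space linear in its input length.

Examples include $\{\sin t\}$, $\{\sin\ln(1+t)\}$ and a uniformly rotating segment.

**Theorem 4 (Universality).** For every admissible curve $\mathcal W$, there is a finite MDP with two modes and distinguished states $s_1,\dots,s_q$ such that the projection $\mathcal Z_\gamma$ of $\mathcal Y_\gamma$ onto these states satisfies
$$\lim_{\gamma\to1}d_{\mathcal K}\big(\mathcal Z_\gamma-\mathbb R_+^q,\ \mathcal W(t_\gamma)-\mathbb R_+^q\big)=0.$$
Its transition probabilities are rational, and its costs are integers that depend only on the state. In particular, if $\mathcal W(t)=\{\varphi(t)\}\subset\mathbb R$, then
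$$(1-\gamma)\max_{V\in\mathcal V_\gamma}V_{s_1}=\varphi\Big(\ln\frac1{1-\gamma}\Big)+o(1).$$

By Lemma 1, the sets $\mathcal Y_\gamma$ of every MDP are bounded and Lipschitz in $t_\gamma$. The first admissibility condition is therefore necessary, up to an error that vanishes as $\gamma\to1$.

**Proof.** An affine change of all costs acts in the same way on scaled values. We may thus assume that $\mathcal W(t)\subseteq[0,\frac12]^q$. Let $\Lambda$ be a Lipschitz constant of $\mathcal W$. Choose an integer $K\ge12$ such that
$$\min\{1,\Lambda x\}\le(K-1)\tanh(x/2)\qquad\text{for all }x\ge0.\tag{5}$$
Each block will propose a number $t$ and a point $y$, together with a computation showing that $y$ is close to $\mathcal W(t)$. The lanes let the decision maker profit from an incorrect computation, or from a difference between $t$ and $t_\gamma$.

*Step 1: a counter machine.* Consider machines with finite control and finitely many counters in $\{0,\dots,n\}$, all initially zero. An instruction tests which counters equal $0$ or $n$, changes each counter by $-1$, $0$ or $1$, and updates the control state. Such machines simulate Turing machines that use space $O(\log n)$: the tape is stored in a fixed number of counters and accessed by doubling and halving [22].

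Our machine rejects if $n<16$. Otherwise, let $k=\lfloor\log_2n\rfloor$. The machine makes $k$ nondeterministic choices of an instruction carrying a *label* in $\{0,1\}^{q+1}$. The labels give, most significant digit first, binary fractions $(y,z)\in[0,1)^q\times[0,1)$, which the machine stores. It rejects if $z<1/16$. Otherwise, with
$$t_{n,z}=\ln(2n4^n/z),$$
it computes $d(y,\mathcal W(t_{n,z}))$ to within $2^{-k}$, and accepts exactly when the result is at most $2\cdot2^{-k}$.

This takes space $O(\log n)$, because $t_{n,z}=O(n)$ is needed to only $k+O(1)$ binary places. The machine has the following properties.

- Every run halts. There are polynomially many configurations in $n$, so runs have polynomial length.
- Acceptance implies $d(y,\mathcal W(t_{n,z}))\le3\cdot2^{-k}$.
- For $n\ge16$, every choice with $z\ge1/16$ and $d(y,\mathcal W(t_{n,z}))\le2^{-k}$ is accepted.

For fixed $n$, the numbers $t_{n,z}$ have spacing $O(1/n)$, and their ranges overlap for consecutive large $n$. Hence every large $t$ is within $o(1)$ of some $t_{n,z}$.

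*Step 2: blocks.* Encode four symbols $0,1,\#,\dashv$ by pairs of modes. A block is a string over $\{0,1,\#\}$ followed by $\dashv$.

A *record* consists of a fixed-length binary name of an instruction, followed by one *field* in $1^*0^*\#$ for each counter. The field $1^x0^{n-x}\#$ represents counter value $x$ before the instruction is executed.

A block is *well formed* if it is a nonempty list of records with these properties:

- it starts in the initial control state with no ones in the fields, and ends by accepting;
- consecutive instructions have matching control states;
- each instruction's tests agree with the absence or presence of ones and zeros in its fields.

A finite automaton checks these properties. For a well-formed block, let $n$ be the number of digits in its first field. The block is *valid* if, in addition:

- consecutive fields have the same number of digits;
- between consecutive records, the number of ones in each field changes as the instruction prescribes.

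Valid blocks are exactly the encodings of accepting runs.

Each additional requirement is an equation $\alpha=\alpha'$ concerning one record or two consecutive records. Each side counts specified symbols in one field, possibly plus one. In a well-formed invalid block, some equation fails with
$$\min\{\alpha,\alpha'\}\le n+1.\tag{6}$$
Indeed, if the field lengths vary, take the first change. If they do not, every count is at most $n$.

*Step 3: lanes.* We build $q$ disjoint renewal MDPs, with start states $s_1,\dots,s_q$. Copy $i$ has four lanes. Each lane runs the automaton of Step 2, and never absorbs after a block that is not well formed.

The *guard lane* has cost $-1$. It tosses a fair coin at each digit of the first field, and absorbs at cost $1$ if all tosses succeed. Its rate is $-1$ on blocks that are not well formed. On well-formed blocks it is
$$r=\frac{2^{-n}-\tau}{2^{-n}+\tau}.\tag{7}$$

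The *audit lane* has cost $1$. At most once per block, at the beginning of a record, the decision maker may name an equation concerning that record and possibly the next, and order its sides as $(\alpha,\alpha')$. There are finitely many such choices. An audit that refers to a missing record is void.

The lane then selects one side with a fair coin, and tosses a fair coin for each unit counted by that side. If all these tosses succeed, it absorbs at cost $1-K$ for the first side, or at cost $1+K$ for the second. No coin is tossed before the audit is named, and no later choice affects it. The rate is $1$ without an audit. With an audit it is
$$r=1-K\,\frac{2^{-\alpha-1}-2^{-\alpha'-1}}{\tau+2^{-\alpha-1}+2^{-\alpha'-1}}.\tag{8}$$

The two *value lanes*, indexed by $\pm$, have cost $\mp K$ and involve no choices. Each runs three independent finite-state experiments.

1. At each digit of each field, it tosses a coin with success probability $1/4$. It remembers whether some field had only successes.
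2. It samples a bit of mean $z$. At each label, a sampler that is still undecided adopts the current digit with probability $1/2$. If it never adopts a digit, it returns $0$.
3. It samples a bit $\chi$ of mean $y_i$ in the same way.

The lane absorbs at cost $2\chi\pm K$ if the first experiment succeeds and the second returns $1$. For a valid block with $N$ fields, the absorption probability is
$$p=z\big(1-(1-4^{-n})^N\big).$$
By (4), the two rates are
$$r^\pm_i=y_i+(y_i\pm K)\zeta,\qquad\zeta=\frac{p-\tau}{p+\tau}.\tag{9}$$
Choosing the sign opposite to that of $\zeta$ gives, for all $i$ simultaneously,
$$r_i\le y_i-(K-1)|\zeta|.\tag{10}$$

*Step 4: the value lanes measure the discount factor.* Consider valid blocks with $\tau<2^{-n}$. Since $N$ is polynomially bounded in $n$, we have $p\sim zN4^{-n}$. The block length satisfies $\ell\sim2Nn$. Since $\ln(1+\tau)=\ell\ln(1/\gamma)$, we also have $\tau\sim\ell(1-\gamma)$.

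These estimates are uniform as $\min\{n,t_\gamma\}\to\infty$. They give $\ln(p/\tau)=t_\gamma-t_{n,z}+o(1)$, and therefore
$$\zeta=\tanh\frac{t_\gamma-t_{n,z}}2+o(1).\tag{11}$$

*Step 5: upper bound.* Fix $\epsilon>0$. We claim that, for $\gamma$ close enough to $1$, every block has a plan, common to all $q$ copies, whose vector of rates lies in
$$\mathcal D=\mathcal W(t_\gamma)+\epsilon\mathbf 1-\mathbb R_+^q.$$
This set is closed and convex, and it contains all nonpositive vectors.

If the block is unfinished, is not well formed, or has $\tau\ge2^{-n}$, then the guard lane has a nonpositive rate.

Suppose the block is well formed and invalid, with $\tau<2^{-n}$. Audit an equation from (6), ordered so that $\alpha<\alpha'$. The fraction in (8) has numerator at least $2^{-\alpha}/4$ and denominator at most $3\cdot2^{-\alpha}$. Hence $r\le1-K/12\le0$.

Suppose the block is valid, with $\tau<2^{-n}$. By Step 1, (5) and (11),
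$$d(y,\mathcal W(t_\gamma))\le(K-1)|\zeta|+o(1).$$
Thus there is an $n_0$ such that, for $n>n_0$ and $\gamma$ close to $1$, the rate vector in (10) lies in $\mathcal D$. Only finitely many valid blocks have $n\le n_0$. For each of them $p>0$ is fixed and $\tau\to0$. So $\zeta\to1$, and the right side of (10) is eventually negative. This proves the claim.

Under a common plan, absorption probabilities are the same in all copies. By Lemma 8(1), every mode sequence therefore admits a policy whose vector of scaled costs at $s_1,\dots,s_q$ lies in $\gamma\mathcal D$. We have $\gamma\mathcal D\subseteq\mathcal D$ because $0\in\mathcal D$. Optimal costs are no larger, so $\mathcal Z_\gamma\subseteq\mathcal D$.

*Step 6: lower bound.* Let $y^\star\in\mathcal W(t_\gamma)$. By Step 1, there is a valid block with $t_{n,z}=t_\gamma+o(1)$ and $y=y^\star+o(1)$, uniformly in $y^\star$. Repeat this block forever.

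Its length is polynomial in $n$, while $1-\gamma=O(4^{-n})$. Hence $2^n\tau\to0$, and the guard rate (7) tends to $1$. Every audit has rate $1$, because the block is valid. By (9) and (11), both value lanes of copy $i$ have rate $y_i^\star+o(1)$.

Lemma 8(2) now gives $d(y^\star,\mathcal Z_\gamma)=o(1)$, uniformly in $y^\star$. Together with Step 5, this proves the theorem. ∎

**Corollary 2.** No algorithm decides, given an MDP with two rational modes and a state $s$, whether $(1-\gamma)\max_{V\in\mathcal V_\gamma}V_s$ converges as $\gamma\to1$.

**Proof.** Given a Turing machine, define $\varphi$ on the nonnegative integers as follows. Set $\varphi(j)=1/2$ if $j$ is odd and the machine has not halted within $\lfloor\log_2j\rfloor$ steps, and $\varphi(j)=0$ otherwise. Interpolate linearly.

The curve $\{\varphi(t)\}$ is admissible, and it converges exactly when the machine halts. Its Lipschitz constant and space bound are explicit, so the construction in Theorem 4 is effective. ∎

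## 6 Conclusion

Blackwell's limit theorem extends to the whole fixed point set of a non-stationary MDP when the policy is fixed, the supports are fixed, or the transitions are deterministic. For general MDPs it extends to the lower frontier. The upper frontier can follow any admissible curve, even with two modes, and no computable criterion characterizes when the worst-case value converges.

Our convergence theorems give no rates. It remains open how large the discount factor must be before the fixed point set is close to its limit shape, and which non-convex upper frontiers can be prescribed.

## A Proof of Lemma 1

Let $\theta=(\theta_0,\dots,\theta_k)$ be nonnegative weights. Consider $k$-step problems in which the cost at time $j<k$ is multiplied by $\theta_j$ and the terminal cost is $\theta_kV$. Let $H_\theta(\mathcal V)$ be the set of their optimal value vectors, over all words of length $k$ and all $V\in\mathcal V$. Comparing the same word and policy gives, for compact subsets of the cube,
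$$d_{\mathcal K}\big(H_\theta(\mathcal V),H_{\theta'}(\mathcal V')\big)\le\|\theta-\theta'\|_1+\theta_k\,d_{\mathcal K}(\mathcal V,\mathcal V').\tag{12}$$
We have $\mathcal X_n=H_\theta(\mathcal X_{n-k})$ and $\mathcal Y_\gamma=H_{\theta'}(\mathcal Y_\gamma)$ for
$$\theta=\big(\tfrac1n,\dots,\tfrac1n,1-\tfrac kn\big),\qquad\theta'=\big(1-\gamma,\dots,(1-\gamma)\gamma^{k-1},\gamma^k\big).$$

Fix $\delta\in(0,1)$ and put $k=\lfloor\delta n\rfloor$. Let $n\to\infty$ with $n(1-\gamma)\to1$. Then $\|\theta-\theta'\|_1\to2(e^{-\delta}-1+\delta)\le\delta^2$, so
$$d_{\mathcal K}(\mathcal X_n,\mathcal Y_\gamma)\le(1-\delta)\,d_{\mathcal K}(\mathcal X_{n-k},\mathcal Y_\gamma)+\delta^2+o(1).$$
Suppose one family converges to $\mathcal L$, and let $E$ be the upper limit of the distance from the other family to $\mathcal L$. Then $E\le(1-\delta)E+\delta^2$. Hence $E\le\delta$ for every $\delta$, and $E=0$.

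Finally, let $\gamma<\gamma'$. Apply (12) with $k=1$ and weights $(1-\gamma,\gamma)$ and $(1-\gamma',\gamma')$ to obtain
$$d_{\mathcal K}(\mathcal Y_\gamma,\mathcal Y_{\gamma'})\le\frac{2(\gamma'-\gamma)}{1-\gamma}\le2(t_{\gamma'}-t_\gamma).\qquad∎$$
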